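# A short proof of Radzik's bound on maximum generalised flow computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms for the maximum generalised flow problem which work on networks without flow-generating cycles and halve the remaining node supplies in each phase. Radzik proved that if the time bound on one phase grows at least linearly with the number of arcs, then such an algorithm can be modified to run at the cost of $O(n\log B)$ phases instead of $O(m\log B)$, plus an additive overhead. This gives his $\tilde O(m^2n\log B)$ bound on computing maximum generalised flows. We present a shorter proof under the same assumptions. We round the current flow so that all nearly saturated arcs become saturated, which leaves an uncapacitated problem with few supply and demand nodes. Basic flows, the shortcutting of paths and the case analysis of components are then not needed.

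## 1 Introduction

Flow in a generalised network is multiplied by a gain factor $\gamma(e)$ whenever it crosses an arc $e$. Given arc capacities and node supplies, the maximum generalised flow problem asks for a flow which delivers as much as possible to a sink. We write $n$ and $m$ for the numbers of nodes and arcs, and assume that the input numbers are ratios of integers not exceeding $B$.

Goldberg, Plotkin and Tardos [1] gave the first polynomial-time combinatorial algorithms for this problem. The algorithms of Goldfarb, Jin and Orlin [2] perform $O(m\log B)$ scaling phases of $\tilde O(m^2)$ time each, where $\tilde O$ hides factors polylogarithmic in $n$ and $m$. Radzik [3] showed that the later phases of any such algorithm can be run on smaller networks, and obtained the bound $\tilde O(m^2n\log B)$. Strongly polynomial algorithms were found later by Végh [4] and by Olver and Végh [5]. The latter takes $\tilde O(m^3)$ time on capacitated networks, which is incomparable with Radzik's bound. Neither provides his speed-up of an arbitrary underlying algorithm.

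Radzik's proof maintains a basic flow and uses three operations: contracting edges, shortcutting paths and by-passing nodes. Its main difficulty comes from arcs whose residual capacities are tiny but positive. The analysis treats components with zero, one and two adjacent edges of this kind in three separate lemmas, and bounds the number of the other components by counting the branching nodes of a forest.

We dispose of all these arcs at once by saturating them, even though this may create negative supplies. Every remaining residual capacity can then be regarded as infinite, so only the nodes with non-zero supply matter. A single estimate shows that there are few of them. The resulting proof covers any number of parallel arcs without a separate argument. It also ends with an exactly optimal flow, so it does not need the theorem of [1] on converting near-optimal flows into optimal ones.

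Several ingredients are taken from earlier work. From [3] come the use of large-capacity arcs and their components, the replacement of highest-gain paths by single arcs, and the key idea that a tiny non-zero balance must involve many input numbers. Large ("abundant") arcs go back to Orlin [6], and networks built from paths of such arcs also appear in his maximum flow algorithm [7]. Lemma 1 below is a standard proximity argument; compare [5, Lemma 3.3]. Olver and Végh [5] also allow negative supplies, in their case to keep flows integral. Our contribution is the rounding step and the simpler analysis which it permits.

## 2 Definitions

A network $G=(V,E,t,\gamma,u,\delta)$ has a sink $t$, gain factors $\gamma(e)>0$, capacities $u(e)\in[0,\infty]$ and finite supplies $\delta(v)\ge0$, with $\delta(t)=0$. Parallel arcs are allowed. Each arc $e\in E$ is paired with a reverse arc $\bar e\in E$, and $\gamma(\bar e)=1/\gamma(e)$. Whenever we add an arc to a network, we also add its reverse with capacity zero. The set of arcs leaving $v$ is $E_v$. In the input network, the gains, supplies and finite capacities are ratios of integers not exceeding $B$, where $B\ge2$. Time bounds count arithmetic operations.

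A *pseudoflow* is a function $f:E\to\mathbb R$ with $f(\bar e)=-\gamma(e)f(e)$ and $f(e)\le u(e)$ for all $e$. Its residual capacities and residual supplies are
$$u_f(e)=u(e)-f(e),\qquad \delta_f(v)=\delta(v)-\sum_{e\in E_v}f(e).$$
They define the residual network $G_f$. An arc is *residual* if $u_f(e)>0$, and *saturated* otherwise. A pseudoflow is a *flow* if $\delta_f(v)\ge0$ for all $v\ne t$. A *maximum* flow is one with the largest value $\delta_f(t)$. A flow is *maximal* if no cycle of residual arcs has gain greater than 1, the gain of a path or cycle being the product of the gains of its arcs.

As in [3], we make the following assumption. The proof of Theorem 2 shows how to enforce it.

**(R)** For every flow in $G$, each node has a path of residual arcs to $t$.

A *labeling* is a function $\mu:V\to(0,\infty)$ with $\mu(t)=1$. For an arc $e$ from $v$ to $w$, put
$$\gamma_\mu(e)=\gamma(e)\mu(w)/\mu(v),\qquad f_\mu(e)=\mu(v)f(e),\qquad u_{f,\mu}(e)=\mu(v)u_f(e).$$
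The arc is *tight* if $\gamma_\mu(e)=1$. We say that $\mu$ *fits* $f$ if $\gamma_\mu(e)\le1$ for all residual arcs $e$. The total residual supply is
$$\Delta_{f,\mu}=\sum_{v\ne t}\mu(v)\delta_f(v).$$

A flow with a fitting labeling is maximal. Conversely, a maximal flow $f$ has a *canonical labeling*, which assigns to $v$ the highest gain of a residual path from $v$ to $t$. This is the pointwise smallest fitting labeling, and the Bellman–Ford algorithm finds it in $O(mn)$ time. We write $\Delta_f$ for the total residual supply under the canonical labeling. Thus $\Delta_f\le\Delta_{f,\mu}$ for every fitting $\mu$. We use two elementary facts.

**(F1)** *The canonical labels of a maximal flow in the input network have a common denominator at most $B^{n-1}$. In particular, every fitting labeling is at least $B^{1-n}$ at every node.*

Indeed, the highest-gain paths to $t$ can be chosen to form a tree, and we can take the product of the denominators of its $n-1$ gains.

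**(F2)** *If $f$ and $f'$ are flows in the same network and $\mu$ fits $f$, then $\delta_{f'}(t)\le\delta_f(t)+\Delta_{f,\mu}$. In particular, a maximal flow with $\Delta_f=0$ is a maximum flow.*

Indeed, with $x=f'-f$, every arc $e=(v,w)$ with $x(e)>0$ is residual for $f$, so
$$\sum_{v\in V}\mu(v)\bigl(\delta_{f'}(v)-\delta_f(v)\bigr)=\sum_{e=(v,w):\,x(e)>0}\bigl(\gamma(e)\mu(w)-\mu(v)\bigr)x(e)\le0. \tag{1}$$

## 3 The underlying algorithm

Let $\mathcal A$ be an algorithm of the kind considered in [3, Section 3]. One *phase* of $\mathcal A$ takes the residual network of a maximal flow $f$, satisfying (R), together with its canonical labeling. It returns a maximal flow $f'$ with $\Delta_{f'}\le\Delta_f/2$, again with its canonical labeling. On any such network with $n$ nodes and $m$ arcs, a phase takes at most $T(n,m)$ time, where
$$T(n_1,cm)\le c\,T(n_2,m)\qquad\text{for } n_1\le n_2 \text{ and } c\le1. \tag{2}$$

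**Theorem 1.** *Let $\mathcal A$ be as above and let $G$ satisfy (R). Given a maximal flow $f$ in $G$ with $\Delta_f\le B^{O(n)}$, one can compute a maximal flow with total residual supply zero, and hence a maximum flow, in $O(T(n,m)\,n\log B)+\tilde O(mn)$ time.*

This implies the main theorem of [3] (Theorem 2 there). That theorem starts with $\Delta_f\le nB^n$ and asks for $\Delta_f<B^{-m}$, and its proof has an additive overhead of $\tilde O(m^2)$. We prove Theorem 1 in Sections 4 and 5, using only shortest paths and the decomposition of ordinary flows into paths and cycles.

To derive a concrete time bound, we use the same two subroutines as [3]. In a network with finite capacities, a maximal flow can be computed in $\tilde O(mn^2\log B)$ time [1]. The algorithms of [2] provide a phase as above with $T(n,m)=\tilde O(m^2)$.

**Theorem 2.** *A maximum generalised flow in a network with finite capacities can be computed in $\tilde O(m^2n\log B)$ time.*

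*Proof.* Discard isolated nodes and compute a maximal flow by [1]. To enforce (R), add a path $z_1,\dots,z_{n-1},t$ through new nodes, and an arc from each old node $v\ne t$ to $z_1$. All these arcs have infinite capacity and gain $1/B$. The new route from $v$ to $t$ has gain $B^{-n}$, so the flow remains maximal. Its total residual supply is at most $mB^{O(n)}$, so after $O(\log m)$ phases of [2] we can apply Theorem 1. Within the stated time we obtain a flow with a fitting labeling $\mu$ and no residual supply outside $t$.

Restrict this flow to the old arcs. Residual supply appears only at nodes $v$ which used their new route. Such a route is tight, so $\mu(v)=B^{-n}$. Hence $v$ has no residual path to $t$ along old arcs, since a simple path of old arcs has gain at least $B^{1-n}$. Set $\mu$ to zero at all nodes without such a path. Then (1) still holds in the original network, and shows that the restricted flow is maximum. ∎

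## 4 Reducing the network to its terminals

Throughout this section and the next, $f$ is a maximal flow in $G$, $\mu$ is its canonical labeling, and $\Delta=\Delta_f$. An arc $e$ of $G$ is *large* if $u_{f,\mu}(e)>2\Delta$, and *small* otherwise.

**Relaxing large capacities.** Obtain a network $H$ from $G$ by making the capacities of all large arcs infinite and adding, for each $v\ne t$, an *auxiliary* arc from $v$ to $t$ with infinite capacity and gain $B^{-n}$. Since $G$ is connected by (R), $H$ has at most $2m$ arcs. Let $L$ be the set of infinite-capacity arcs of $H$. We regard $f$ as a flow in $H$. By (F1), $\mu$ still fits it, so $\gamma_\mu\le1$ on $L$.

The first lemma says that it is enough to improve $f$ in $H$.

**Lemma 1.** *Let $f'$ be a flow in $H$ with a fitting labeling $\mu'$ such that $\Delta_{f',\mu'}\le\Delta$. Then a maximal flow in $G$ with total residual supply at most $\Delta_{f',\mu'}$ can be computed in $O(mn)$ time.*

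*Proof.* Let $x=f'-f$. If $x(e)>0$, then $e$ is residual for $f$ and $\bar e$ is residual for $f'$, so
$$\gamma_\mu(e)\le1\le\gamma_{\mu'}(e).$$
A cycle of such arcs therefore has gain 1, and its arcs are tight for both labelings. Cancel these cycles from $x$ as in ordinary flow decomposition, in $O(mn)$ time. The new $f'=f+x$ is a flow in $H$ with the same residual supplies, and $\mu'$ still fits it.

Now $x_\mu$ is acyclic and uses only arcs with $\gamma_\mu\le1$. So no arc carries more than the sum of the positive net outflows of $x_\mu$ at the nodes. The net outflow at $v$ is $\mu(v)(\delta_f(v)-\delta_{f'}(v))$. For $v\ne t$ this is at most $\mu(v)\delta_f(v)$. For $v=t$ it is at most $\Delta_{f',\mu'}\le\Delta$, by (F2) with the two flows exchanged. Hence $x_\mu(e)\le2\Delta$ for all $e$, and $f'$ respects the original capacities of the large arcs.

The restriction of $f'$ to $E$ is thus a flow in $G$, and $\mu'$ fits it. By (F1) we have $\mu'\ge B^{1-n}$, so no auxiliary arc is tight for $\mu'$. These arcs therefore carry no flow, and the restriction changes no residual supply. ∎

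**Rounding the flow.** A *rounding* is a pseudoflow $g$ in $H$ which saturates every arc of finite capacity. Its residual arcs are exactly the arcs of $L$. Its *terminals* are the sink and the nodes $v$ with $\delta_g(v)\ne0$; these supplies may be negative. We prove the following theorem in Section 5.

**Theorem 3.** *If $d\ge n$ is an integer and $\Delta\le B^{-5d}$, then a rounding with at most $1+m/d$ terminals exists and can be computed in $O(m)$ time.*

**Keeping only the terminals.** Let $g$ be a rounding with terminal set $W$. Let $\Gamma(v,w)$ be the highest gain of a path from $v$ to $w$ in $L$, with $\Gamma(v,v)=1$, and $\Gamma(v,w)=0$ if there is no such path. No cycle in $L$ has gain above 1, so $\Gamma(v,w)\ge\Gamma(v,z)\Gamma(z,w)$. The auxiliary arcs ensure that $\Gamma(v,t)>0$.

The *terminal network* $K$ has node set $W$, sink $t$ and supply $\delta_g(p)$ at each $p\ne t$. For all distinct $p,q\in W$ with $\Gamma(p,q)>0$, it has an arc from $p$ to $q$ with infinite capacity and gain $\Gamma(p,q)$. Flows in $K$ are defined as before, so a flow must cover the negative supplies. The arcs to $t$ make $K$ satisfy (R). We can construct $K$, with all values $\Gamma(v,q)$ for $q\in W$ and the corresponding paths, in $\tilde O(mn)$ time by running Dijkstra's algorithm towards each terminal with the gains $\gamma_\mu$.

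**Lemma 2.** *Suppose that $K$ has at most $m$ arcs. Each of the following can be computed in $O(mn)$ time.*

*(a) A flow $h$ in $K$ such that $\mu$, restricted to $W$, fits $h$ and $\Delta_{h,\mu}\le\Delta$.*

*(b) Given a flow $h'$ in $K$ with a fitting labeling $\nu$, a flow $f'$ in $H$ with a fitting labeling $\mu'$ such that $\Delta_{f',\mu'}=\Delta_{h',\nu}$.*

*Proof.* (a) If $f(e)>g(e)$, then $e\in L$ and $f(\bar e)<g(\bar e)$. So both $e$ and $\bar e$ are residual for $f$, and $e$ is tight. Thus the positive part of $(f-g)_\mu$ is an ordinary flow on tight arcs of $L$. Decompose it into paths and cycles. A node $v\notin W$ has net inflow $\mu(v)\delta_f(v)\ge0$, so every path starts at a terminal.

Discard the cycles and the paths which end outside $W$. Replace each remaining path, from $p$ to $q$ say, by the arc of $K$ from $p$ to $q$. A tight path is a highest-gain path, so this arc is tight too. Call the result $h$. All infinite-capacity arcs of $K$ have $\gamma_\mu\le1$ and $h$ uses only tight ones, so $\mu$ fits $h$.

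The discarded paths carry $\sum_{v\notin W}\mu(v)\delta_f(v)$ units in total, and these units now stay at the terminals where the paths start. Hence $\delta_h(p)\ge\delta_f(p)\ge0$ for all terminals $p\neq t$, and $\Delta_{h,\mu}\le\Delta$.

(b) Obtain $f'$ from $g$ by sending the flow of $h'$ on each infinite-capacity arc of $K$ along the corresponding highest-gain path in $L$. Then $\delta_{f'}$ equals $\delta_{h'}$ on $W\setminus\{t\}$ and vanishes outside $W$, so $f'$ is a flow in $H$. Put
$$\mu'(v)=\max_{q\in W}\Gamma(v,q)\nu(q)>0.$$
Since $\nu$ fits $h'$, we have $\nu(p)\ge\Gamma(p,q)\nu(q)$ for all $p,q\in W$. So $\mu'=\nu$ on $W$, and $\Delta_{f',\mu'}=\Delta_{h',\nu}$.

The definition of $\mu'$ gives $\gamma_{\mu'}\le1$ on $L$. Any other residual arc of $f'$ is the reverse of an arc on a path along which we sent flow. The corresponding arc of $K$ is tight for $\nu$, so the values $\gamma_{\mu'}$ along this path have product 1. Each is at most 1, so each equals 1. Thus $\mu'$ fits $f'$. ∎

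**Procedure** Refine$(f,d)$ takes an integer $d\ge2n$ and a maximal flow $f$ in $G$ with $\Delta_f\le B^{-5d}$.

1. Construct $H$, the rounding $g$ of Theorem 3, and the terminal network $K$.
2. Compute the flow $h$ of Lemma 2(a).
3. Run $\lceil5d\log_2B\rceil$ phases of $\mathcal A$, starting from $K_h$. Skip this step if $W=\{t\}$.
4. Transfer the result to $H$ by Lemma 2(b), and then to $G$ by Lemma 1.

**Proof of Theorem 1.** Consider one call of Refine, and let $r=|W|$. Since $r\le n$, $r-1\le m/d$ and $d\ge2n$, the number of arcs of $K$ is
$$m_K\le2r(r-1)\le\min\{m,\;2n^2,\;4m^2/d^2\}. \tag{3}$$
So Lemma 2 applies. The network $K_h$ has non-negative supplies and is a valid input for $\mathcal A$. The call returns a maximal flow in $G$ with total residual supply at most $B^{-5d}\Delta_f\le B^{-10d}$, which is a valid input for a call with parameter $2d$. If $d>m$, then $W=\{t\}$ and the total residual supply of the returned flow is zero.

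The whole algorithm first runs $O(n\log B)$ phases of $\mathcal A$ on $G$, to reach $\Delta_f\le B^{-10n}$. It then calls Refine for $d=2n,4n,8n,\dots$ until $\Delta_f=0$. There are $O(\log m)$ calls, so the work outside the phases of $\mathcal A$, including the computation of canonical labelings, takes $\tilde O(mn)$ time.

By (2), one phase on $K$ takes at most $(m_K/m)\,T(n,m)$ time. By (3), all executions of step 3 together take time
$$O\bigl(T(n,m)\log B\bigr)\sum_{d}\min\Bigl\{\frac{dn^2}{m},\,\frac md\Bigr\}.$$
Use the first expression in the minimum for $d\le m/n$, and the second for $d>m/n$. Each part is a geometric series with all terms at most $n$, so the sum is at most $4n$. ∎

## 5 Number of terminals when the supply is small

In this section we prove Theorem 3, so let $d\ge n$ be an integer and let $\Delta\le B^{-5d}$. We first check that all small arcs can be saturated simultaneously.

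**Lemma 3.** *If both $e$ and $\bar e$ are small, then $u(e)=u(\bar e)=0$.*

*Proof.* By (F1), the residual capacity of a small arc is at most $2\Delta B^{n-1}$. If, say, $u(e)>0$, we get the contradiction
$$1/B\le u(e)+\gamma(\bar e)u(\bar e)=u_f(e)+\gamma(\bar e)u_f(\bar e)\le4\Delta B^n<1/B.\qquad∎$$

We can therefore define a rounding $g_0$ by putting $g_0(e)=u(e)$ and $g_0(\bar e)=-\gamma(e)u(e)$ for each small arc $e$, and $g_0=0$ on all other arcs of $H$.

Call a pair $e,\bar e$ of arcs of $G$ *two-way* if both arcs are large. Both are then tight. A *component* is a connected component of the graph on $V$ formed by the two-way pairs. The *degree* of a component $C$ is the number of arcs of $G$ with tail in $C$, so the degrees sum to $m$. The *balance* of $C$ under a pseudoflow $x$ is
$$\beta_x(C)=\sum_{v\in C}\mu(v)\delta_x(v).$$
It does not depend on the values of $x$ on two-way pairs, because each such pair is tight and has both ends in one component.

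**Lemma 4.** *If a component $C$ does not contain $t$ and has degree less than $d$, then $\beta_{g_0}(C)=0$.*

*Proof.* On a small arc $e$, the re-labeled values of $g_0$ and $f$ differ by $u_{f,\mu}(e)\le2\Delta$. On $\bar e$ they differ by $\gamma_\mu(e)u_{f,\mu}(e)$, which is also at most $2\Delta$ because $\mu$ fits $f$. Since $0\le\beta_f(C)\le\Delta$, we get
$$|\beta_{g_0}(C)|\le\Delta+2\Delta(d-1)\le(2d-1)B^{-5d}<B^{-4d}.$$
On the other hand,
$$\beta_{g_0}(C)=\sum_{v\in C}\mu(v)\Bigl(\delta(v)-\sum_{e\in E_v}g_0(e)\Bigr),$$
where only arcs of $G$ contribute. The labels have a common denominator at most $B^{n-1}$, by (F1). The supplies have one at most $B^n$. Each of the fewer than $d$ values $g_0(e)$ has a denominator at most $B^2$. So $\beta_{g_0}(C)$ is a fraction with denominator at most $B^{2n+2d}\le B^{4d}$, and it must be zero. ∎

**Proof of Theorem 3.** In each component choose a root, taking $t$ as the root of its own component, and a spanning tree of two-way pairs. Starting from $g_0$ and working from the leaves, move the residual supply of every non-root node, positive or negative, to its parent. This is possible because the tree arcs have infinite capacity in $H$ in both directions. The whole construction takes $O(m)$ time and changes no balance.

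The result is a rounding $g$ whose terminals are all roots. By Lemma 4, every terminal other than $t$ is the root of a component of degree at least $d$. There are at most $m/d$ such components. ∎

## 6 Further questions

The first $O(n\log B)$ phases still run on the whole network. They are needed in our proof because the common denominator of the labels may be as large as $B^{n-1}$. Can the rounding be applied earlier, for example after rounding the gains as in the algorithms of Tardos and Wayne [8]?

Radzik [3] asks whether network modifications can speed up Wayne's algorithm for minimum-cost generalised flows [9]. In that problem a cycle of two-way pairs need not have gain 1, so our notion of balance does not carry over directly. Is there a counterpart of Theorem 3 in this setting?
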